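# Universality of Set-Trees by Repeated Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-Trees are decision trees whose input is a set of items. Hirsch & Gilad-Bachrach (2021) proved that they can express every set-function on sets of bounded size over a finite domain of real numbers. We give a two-paragraph proof of this theorem: power sums tell any two sets apart, so leaves can be split until each holds one input. The proof needs neither the attention mechanism nor any closure property of trees, and it gives the optimal number of leaves in the worst case. The same splitting process extends the theorem to sets of vectors, where attention does become necessary.

## 1. Introduction

This note concerns prediction from records that are unordered collections of items. Hirsch & Gilad-Bachrach (2021) adapted decision trees to such records in two ways. A node compares a statistic of a set with a threshold, and an attention mechanism lets it restrict that statistic to items selected by an ancestor. Their main theoretical result, Theorem 1 of their paper, is that the resulting *Set-Trees* are universal when the domain is finite and the size of the input is bounded.

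Their proof has three parts. It expands the target function as a linear combination of products of indicators of the form "the value $r$ occurs exactly $n$ times". It invokes the closure of Set-Trees under sums and products, which is deferred to their supplementary material. Finally, it builds each indicator from four nodes, using two nested attention-sets and thresholds derived from the smallest gap in the domain.

All three parts can be dropped. Leaf values are arbitrary, so it is enough to send different inputs to different leaves, and one node without attention separates any two inputs.

The note contains: (1) A short, self-contained proof of the universality theorem at full strength. (2) Two by-products of that proof, namely that attention is unnecessary and that one leaf per input suffices. (3) A variant for vector-valued items that uses only the maximum and size criteria.

## 2. Related Work

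**Trees for sets and graphs.** The model and the universality theorem are due to Hirsch & Gilad-Bachrach (2021), and theirs is the only earlier proof known to us. Bechler-Speicher et al. (2024) carried the attention mechanism over to graphs, and showed that some graphs cannot be distinguished by their trees without it.

**Injective encodings of sets.** It is classical that power sums determine a multiset of numbers. Zaheer et al. (2017) used this fact to prove universality of DeepSets, and Corso et al. (2020) used it to justify moment aggregators in graph networks. The strategy of deducing universality from an injective encoding also appears in Xu et al. (2019) and Amir et al. (2023). We borrow this strategy. Over a finite domain the required injectivity follows from one Lagrange interpolation polynomial, so we prove it in place.

**Fully grown trees.** Splitting until the leaves are pure is the standard way to fit a finite sample (Breiman et al., 1984; Quinlan, 1986). Thus neither ingredient of our proof is new. What we add is the observation that together they prove the Set-Tree theorem directly.

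## 3. Notation and Motivation

As in the source paper, a *set* of items $\mathbf S$ is a finite multiset, and its size $|\mathbf S|$ counts repetitions. A *set-function* assigns a value to each such multiset. Given a finite domain $\mathbf R$ with $m$ elements and an integer $M\ge 0$, an *input* is a set of at most $M$ items from $\mathbf R$. The number of inputs, including the empty one, is
$$N=\binom{M+m}{m}.$$

For a set of real numbers and an integer $k\ge0$, the $k$'th *power sum* is
$$p_k(\mathbf S)=\sum_{x\in\mathbf S}x^k ,$$
where $x^0=1$ for all $x$, so that $p_0(\mathbf S)=|\mathbf S|$.

To see why power sums are useful, take $\mathbf R=\{-1,0,1\}$. A set then contains $(p_2-p_1)/2$ copies of $-1$, $\;p_0-p_2$ copies of $0$, and $(p_2+p_1)/2$ copies of $1$. Statistics of the whole set already reveal every multiplicity, so no item has to be isolated in order to be counted.

## 4. Set-Tree

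### 4.1. Split Criteria

A Set-Tree is a finite binary tree with a split criterion at each internal node and a value at each leaf. A set starts at the root and moves to the True or False child according to each criterion it meets. The value of the leaf it reaches is $T(\mathbf S)$.

The criteria of Hirsch & Gilad-Bachrach (2021, Eq. 1) have the form
$$|\mathbf S|^{-\beta}\sum_{x\in\mathbf S}(x_j)^\alpha\ge\theta,$$
with a feature index $j$, a threshold $\theta$, and parameters $\alpha\in[-\infty,\infty]$ and $\beta\in\{0,1\}$. Infinite $\alpha$ stands for the maximum or the minimum, and $\alpha=\beta=0$ gives the size. By convention, the empty set fails every criterion.

Our proof uses only $\beta=0$ and integers $\alpha=k\ge0$. These are the criteria
$$p_k(\cdot)\ge\theta, \tag{1}$$
which are well defined also for zero and negative items. We always apply them to the entire input, that is, *without attention*.

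### 4.2. Theoretical Properties

**Theorem 1.** *Fix a finite domain $\mathbf R\subseteq\mathbb R$, a size bound $M$, and a set-function $f$ over $\mathbf R$. Then some Set-Tree $T$ agrees with $f$ on all sets of at most $M$ items from $\mathbf R$. Moreover, $T$ can be chosen without attention and with exactly $N$ leaves.*

The first assertion is Theorem 1 of Hirsch & Gilad-Bachrach (2021). The second comes from the proof at no extra cost.

*Proof.* The power sums of an input $\mathbf S$ determine $\mathbf S$. Indeed, by linearity they determine $\sum_{x\in\mathbf S}q(x)$ for every polynomial $q$. For $r\in\mathbf R$ and
$$q(x)=\prod_{s\in\mathbf R\setminus\{r\}}\frac{x-s}{r-s},$$
which is $1$ at $r$ and $0$ elsewhere on $\mathbf R$, this sum is the number of copies of $r$ in $\mathbf S$.

Now grow a tree, starting from a single leaf. While two distinct inputs $\mathbf S,\mathbf S'$ reach the same leaf, take the least $k$ at which their power sums differ, say $p_k(\mathbf S)>p_k(\mathbf S')$, and split that leaf by criterion (1) with $\theta=p_k(\mathbf S)$. Then $\mathbf S$ passes and $\mathbf S'$ fails. (If one of them is empty, then $k=0$ and the empty one is $\mathbf S'$, in agreement with the convention.) Each step therefore adds one leaf and keeps every leaf occupied by some input. After $N-1$ steps, each of the $N$ inputs has a leaf to itself. Give the leaf of $\mathbf S$ the value $f(\mathbf S)$. $\square$

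The number of leaves is optimal in the worst case, since a function with $N$ distinct values requires $N$ leaves, with or without attention. Only exponents $k\le m-1$ occur, because $q$ has degree $m-1$. The splits do not depend on $f$, so one tree serves all set-functions after its leaves are relabeled.

## 5. Vector-Valued Items

The proof of Theorem 1 is complete and does not rely on this section. The original construction does have one feature that its theorem does not state: it uses only maxima, minima and sizes, whereas ours uses higher powers. The splitting process can recover this feature too, and for items with any number of features.

We need one case of the attention mechanism (Hirsch & Gilad-Bachrach, 2021, Section 4.1). A node that applies the criterion $\max_{x\in\mathbf U}x_j\ge\theta$ to a set $\mathbf U$ generates the *attention-set* $\{x\in\mathbf U:x_j\ge\theta\}$. The criterion holds exactly when this set is non-empty. A descendant may apply its own criterion to this attention-set in place of the entire input. The idea of selecting items in this way and then counting them is taken from the original proof.

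**Theorem 2.** *Fix a finite domain $\mathbf R\subseteq\mathbb R^d$, a size bound $M$, and a set-function $f$ over $\mathbf R$. Then some Set-Tree with at most $(d+1)(N-1)$ internal nodes, each testing a maximum or a size, agrees with $f$ on all sets of at most $M$ items from $\mathbf R$.*

*Proof.* Let $c_r(\mathbf S)$ count the items $x\in\mathbf S$ such that $x_j\ge r_j$ for all $j$. Given distinct inputs $\mathbf S,\mathbf S'$, let $r$ be the lexicographically largest point whose multiplicities in them differ. Every other point counted by $c_r$ is lexicographically larger than $r$, and so contributes equally to both counts. Hence the counts differ, say $c_r(\mathbf S)>c_r(\mathbf S')$. Put $t=c_r(\mathbf S)\ge1$.

Start again from a single leaf. While two distinct inputs $\mathbf S,\mathbf S'$ share a leaf, choose $r$ and $t$ as above and replace that leaf by a chain of $d+1$ nodes. Node 1 reads the entire input. Each later node is the True child of its predecessor and reads the predecessor's attention-set. Node $j\le d$ tests whether the maximum of feature $j$ is at least $r_j$, and node $d+1$ tests whether the size is at least $t$. All remaining children are leaves.

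Since $t\ge1$, a set $\mathbf X$ passes the whole chain exactly when $c_r(\mathbf X)\ge t$. Thus $\mathbf S$ and $\mathbf S'$ now reach different leaves, and the number of occupied leaves has grown. After at most $N-1$ steps, no two inputs share a leaf. Label each occupied leaf with the value of $f$ on its input, and label the other leaves arbitrarily. $\square$

For $d\ge2$, attention cannot be omitted in general. The standard example of two sets with equal marginals,
$$\{(1,1),(2,2)\}\qquad\text{and}\qquad\{(1,2),(2,1)\},$$
shows this (for $d>2$, append constant features). A criterion applied to the entire input depends only on the multiset of values of one feature. These two sets therefore reach the same leaf in every tree without attention.

## 6. Conclusions

The universality of Set-Trees follows from two elementary facts: power sums separate sets of numbers, and a tree with separating criteria can be grown until it separates all inputs. The argument also clarifies the role of attention. On a finite domain with bounded set size, attention adds no expressive power for scalar items, while for vector-valued items it is needed to relate different features of the same item. These statements concern exact representation only, and do not address how well a tree learned from data generalizes.
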